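\documentclass{article}
\usepackage[a4paper,margin=1.2in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype,amsmath,amssymb,amsthm,enumitem,booktabs}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\Law}{\operatorname{Law}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\mmse}{\operatorname{mmse}}
\newcommand{\cU}{\mathcal U}
\newcommand{\cI}{\mathcal I}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cN}{\mathcal N}
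\newcommand{\one}{\mathbf 1}
\newcommand{\dd}{\mathrm d}
\newcommand{\eps}{\varepsilon}
\newcommand{\av}[1]{\langle #1\rangle}

\title{A Sharp Three-Halves Law for Gaussian-Mixture\\ Reverse Kernels in Conditional Diffusion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many diffusion steps Gaussian-mixture reverse kernels can
save. For all conditional data with a finite second moment, in any dimension,
if a $T$-step model with $m$-component kernels has path-space KL error
$\eps\le1$, then a model with one Gaussian per step reaches the same error in
$\widetilde O(T^{3/2}\log m/\sqrt\eps)$ steps. The mixture weights, means and
covariances may depend arbitrarily on the context and the state. If both models
use the fixed DDPM variance, the count is $\widetilde O(T^2\log m/\eps)$. Both
laws are sharp in $T$, $m$ and $\eps$ up to logarithmic factors. The proof
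treats each mixture step as a Gaussian channel with a hidden label, and shows
that the posterior covariance varies slowly even when the mixture fits only
approximately.
\end{abstract}

\tableofcontents

\section{Introduction}

When two architectures are both universal, what remains to be found is the
exchange rate between them. For feedforward networks, depth-separation theorems
show that this rate can be exponential \cite{eldanshamir,telgarsky}. Here we
find it for two kinds of \emph{conditional diffusion model}.

A standard diffusion model denoises with one Gaussian per step \cite{sohl,ho}.
Over a long step the true reverse kernel may be multimodal, and this has led to
Gaussian-mixture kernels as a way of taking fewer steps
\cite{smd,gms,gabbur,gmflow}. Ishtiaque, Haque, Alam and Jahara \cite{source}
proved that such kernels are universal up to a terminal mismatch. Their theorem
leaves open the question behind the architecture: on a given target, how many
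steps can a mixture save over a single Gaussian?

We measure a reverse model $p$ by its path error
\begin{equation}
\cU(p)=\E_C\bigl[\KL(\text{true path law given }C\,\|\,
\text{model path law given }C)\bigr].
\end{equation}
This is the excess variational training loss. It dominates the conditional KL
error of the output, and it is the quantity bounded in \cite{source}.

The answer is that the saving is at most a power $3/2$ in the number of steps,
times a logarithm in the number of components. Take any $T$-step model $p$ with
$m$ components and subdivide its steps into $N$ Gaussian ones. We show that the
error becomes at most
\begin{equation}\label{eq:intro}
\underbrace{\theta\,\cU(p)}_{\text{inherited misfit}}
+\underbrace{T\theta^2}_{\text{cost of removing the labels}},
\qquad \theta=\widetilde O\Bigl(\frac{T\log m}{N}\Bigr).
\end{equation}
The dimension does not appear, and the scale of the data enters only through a
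logarithm. The error of the mixture model is itself multiplied by $\theta$, so
it creates no floor.

There are three main results: (i) the bound \eqref{eq:intro} for every target
(Theorem~\ref{thm:main}); (ii) a first-order bound, which covers fixed
variances and also continuous mixtures (Theorem~\ref{thm:first}); and (iii)
matching examples for all $T$ and $m$ (Theorem~\ref{thm:sharp}). The examples
show that mixtures do give a polynomial speed-up over every full-covariance
Gaussian model on every schedule. With quasi-polynomially many components, this
happens already when the dimension and the signal-to-noise ratio are polynomial
in $T$.

\paragraph{Scope of the result.}
These are statements about representation and path error. The forward process
is Gaussian and stops at a positive noise level, and schedules are
deterministic. We assume no feature sufficiency, smoothness, separation of
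components or bound on their condition numbers. Each Gaussian model has the
same freedom in its covariances as the mixture with which it is compared. We
count steps, and make no claim about network size, sample size or training.

\paragraph{Relation to prior work.}
Three lines of work are relevant. The first concerns mixture kernels. Li, van
Breugel and van der Schaar \cite{smd} show that Gaussian denoising on a given
schedule can have unbounded error, and \cite{source} shows that enough
components remove the stepwise errors. Neither compares adding components with
adding steps. Subdividing a mixture step is used as a numerical device in
\cite{gmflow}.

The second is the convergence theory of Gaussian samplers, where general
path-KL bounds are of order $D/N$ \cite{benton,conforti}. For mixtures with a
common isotropic covariance, Li, Cai and Wei \cite{lcw} obtain dimension-free
total-variation bounds, and Aghapour and Bayraktar \cite{ab} and Wainwright
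\cite{wainwright} obtain KL bounds of order (label entropy)$/N$ up to
logarithms. The fixed-variance part of Theorem~\ref{thm:first} is closest to
these. Akhtar, El Gadarri, Farias and Jozefiak \cite{akhtar} prove that
covariance matching gives path error $O(N^{-2})$, with a constant proportional
to the sixth power of the radius of the data. Already at $T=1$,
Theorem~\ref{thm:main} gives this second order for Gaussian mixtures with a
constant of order $\log^2m$, up to logarithms. It allows unrelated anisotropic
components and tolerates a misfit in KL. For general $T$ it assumes no
structure of the target.

The third is the theory of lower bounds. Xun and Price \cite{xp} use the narrow
window of noise levels in which a random codebook becomes visible to prove
score-query lower bounds; see also \cite{query1,query2}. Our main example uses
the same window, in a product of many codebooks. Its lower bound holds for
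models that know the target exactly, and it comes with a faster mixture model
for the same target.

The proofs use stochastic localization \cite{eldan}. Bounding the distance to a
Gaussian by the fluctuations of a covariance process is an idea of Eldan,
Mikulincer and Zhai \cite{emz}. Our use of the Hellinger affinity follows
Barron and Cover \cite{bc} and Zhang \cite{zhang}.

\paragraph{Organization.}
\S\ref{sec:setup} defines the models. \S\ref{sec:step} replaces one mixture
step by Gaussian steps. \S\ref{sec:main} gives the main theorems, and
\S\ref{sec:conclusion} lists open problems. Two longer proofs are in
\S\ref{sec:proofs}, and the matching examples are in \S\ref{sec:example}.
Throughout, $\|\cdot\|$ is the Frobenius norm of a matrix or tensor, $c$ and
$K$ are positive absolute constants, and $\lesssim$ hides an absolute constant.

\section{Conditional diffusion and path error}\label{sec:setup}

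\subsection{Forward and backward paths}

Let the context $C$ take values in a standard Borel space, and let $X\in\R^D$
satisfy $\E|X|^2<\infty$. With $B$ an independent standard Brownian motion, put
\[
Y_s=sX+B_s,\qquad \mmse(s)=\E\bigl|X-\E[X\mid C,Y_s]\bigr|^2 .
\]
The parameter $s$ is the signal-to-noise ratio, and $\mmse$ is nonincreasing.
Fix $S<\infty$. The target is the conditional law of $Y_S$ given $C$. After
division by $S$, this is the data with added noise of variance $1/S$.

\begin{definition}[Schedule and true reverse kernels]
A $T$-step schedule is a sequence $S=s_0>s_1>\dots>s_T=0$, with step lengths
$h_t=s_{t-1}-s_t$. The true reverse kernel $r_t^\star(\cdot\mid c,y)$ is the
law of $Y_{s_{t-1}}$ given $(C,Y_{s_t})=(c,y)$.
\end{definition}

Given $C$, the process $Y$ is Markov. The kernel $r_t^\star$ is the mixture of
$\cN(y+h_tx,h_tI_D)$ over the posterior law of $X$. Ornstein--Uhlenbeck and
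variance-exploding chains take this form after a rescaling of each state. Since
$Y_0=0$, step $T$ draws the initial state, and its error plays the part of the
terminal mismatch in \cite{source}.

\begin{definition}[Reverse models]
A reverse model $p$ consists of a schedule and kernels $p_t(\cdot\mid c,y)$.
Each kernel is a mixture of nondegenerate Gaussians, indexed by a label in a
standard Borel space. The mixing law, means and covariances depend measurably
on $(c,y)$. The model is
\begin{enumerate}[label=(\roman*),nosep]
\item \emph{$m$-component} if there are at most $m$ labels;
\item \emph{Gaussian} if there is one label;
\item \emph{fixed-variance} if all components at step $t$ have covariance
$h_tI_D$.
\end{enumerate}
\end{definition}

Fixed-variance Gaussian models are DDPMs with the variance $\tilde\beta_t$ of
\cite{ho}. The neural kernels of \cite{source} have finitely many components.

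\subsection{Path-space KL}

\begin{definition}[Path error, label information and scale]\label{def:error}
Given the true path, draw $U_t$ from the model's posterior law of the step-$t$
label given $(C,Y_{s_t},Y_{s_{t-1}})$. Set
\begin{gather*}
\cU(p)=\sum_{t=1}^T\E\,\KL\bigl(r_t^\star(\cdot\mid C,Y_{s_t})\,\|\,
p_t(\cdot\mid C,Y_{s_t})\bigr),\\
\cI(p)=\sum_{t=1}^T I(U_t;Y_{s_{t-1}}\mid C,Y_{s_t}),\qquad
V(p)=\sum_{t=1}^Th_t\mmse(s_t).
\end{gather*}
\end{definition}

By the chain rule, $\cU(p)$ is the path error of the introduction. We always
have $V(p)\le S\,\E|X|^2$, and $\cI(p)\le T\log m$ for an $m$-component model.

\begin{lemma}[Best Gaussian models]\label{lem:best}
On a given schedule, the best Gaussian model matches the mean and covariance of
each $r_t^\star$, and the best fixed-variance Gaussian model matches the mean.
For either one:
\begin{enumerate}[label=(\roman*),nosep]
\item step $t$ has error at most $\frac12h_t\mmse(s_t)$;
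\item the error is additive over blocks of $X$ that are independent given $C$;
\item adding points to the schedule does not increase the error.
\end{enumerate}
\end{lemma}
\begin{proof}
Moment matching maximizes the expected Gaussian log-likelihood. Item (i)
follows from convexity of KL. Item (ii) holds because the matched Gaussian of a
product law is a product.

For (iii), insert $s'$ between $s<s''$ and condition on $(C,Y_s)$. Extend the
model's law of $Y_{s''}$ to $(Y_{s'},Y_{s''})$ by the Brownian bridge. The true
law has the same bridge, so the KL divergence is unchanged. The extension is
jointly Gaussian. In the fixed-variance case its increments are independent,
with covariances $(s'-s)I_D$ and $(s''-s')I_D$. Now apply the chain rule in the
order $s',s''$ and use the Markov property of $Y$.
\end{proof}

\begin{remark}[Why path error]
With unrestricted means, output error cannot distinguish these classes. One
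Gaussian step can draw noise, and a second can map that noise measurably to a
copy of $SX$ and add $\cN(0,SI_D)$. The output is then exact, although the
chain does not reverse the forward process.
\end{remark}

\section{Replacing one mixture step by Gaussian steps}\label{sec:step}

\subsection{The step as a Gaussian channel}

Fix a step from $s$ to $s+h$ of a model $p$, with label $U$. Throughout this
section and \S\ref{sec:proofs} we condition on $(C,Y_s)$. Define
\[
W=\frac{Y_{s+h}-Y_s}{\sqrt h},\qquad
\xi_r=\frac{1+r}{\sqrt h}\bigl(Y_{s+hr/(1+r)}-Y_s\bigr),\quad r\ge0 .
\]
Write the model's components, in the variable $W$, as $\cN(y_u,\Sigma_u)$.
Fixed variance means $\Sigma_u=I_D$. Put
\[
\eps=\E\,\KL\bigl(\Law(W\mid U)\,\|\,\cN(y_U,\Sigma_U)\bigr),
\qquad \iota=I(U;W),
\]
and assume that both are finite.

\begin{lemma}[Channel form]\label{lem:channel}
The process $\xi_r-rW$ is a standard Brownian motion independent of $(U,W)$.
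Moreover, $\eps$ is at most the KL error of the step.
\end{lemma}
\begin{proof}
We have $\xi_r-rW=(1+r)\beta_{r/(1+r)}$, where $\beta$ is the standard Brownian
bridge obtained from $B$ on $[s,s+h]$. This gives the first claim. The
conditional law of $U$ given $W$ is the model's, so the true and model laws of
$(U,W)$ have the same KL divergence as those of $W$. Apply the chain rule with
$U$ first.
\end{proof}

\begin{definition}[Subdivision]\label{def:grid}
For $\ell\ge1$ and an integer $n\ge2\ell$, put $\eta=2\ell/n\le1$ and
$r_k=e^{-\ell+k\eta}$, $0\le k\le n$. A \emph{cell} is an interval
$[a,b]=[r_k,r_{k+1}]$; note that $b-a\le2\eta a$. Let $F$ be the sum over cells
of the expected KL divergence from $\Law(\xi_b\mid\xi_a)$ to the nearest
Gaussian. Define $F^0$ in the same way, allowing only the covariance
$(b-a)\frac{1+b}{1+a}I_D$.
\end{definition}

By affine invariance and the Markov property, the averages of $F$ and $F^0$
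over $(C,Y_s)$ are the errors of the two models of Lemma~\ref{lem:best} on
these $n$ substeps. Integrals in $r$ without limits run over $[r_0,r_n]$.

\subsection{Three filters}

Let $\cF_r=\sigma(\xi_v:v\le r)$ and $\cG_r=\cF_r\vee\sigma(U)$, and write
$\av{\cdot}_r=\E[\,\cdot\mid\cF_r]$. Let $(\mu_r,\Gamma_r)$ be the mean and
covariance of $W$ given $\cF_r$, and $(\mu^U_r,\Gamma^U_r)$ those given
$\cG_r$. The corresponding quantities under the model's component $U$ are
\[
\lambda_r=A_r(\Sigma_U^{-1}y_U+\xi_r),\qquad
A_r=(\Sigma_U^{-1}+rI_D)^{-1}\preceq I_D/r .
\]
All of these, and the posterior law of $U$, depend on the path only through
$\xi_r$. Put
\begin{gather*}
\zeta_r=\mu_r^U-\mu_r,\qquad R_r=\av{\zeta_r\zeta_r^\top}_r,\qquad
\bar A_r=\av{A_r}_r,\\
e_r=\mu^U_r-\lambda_r,\qquad f(r)=\E|e_r|^2,\qquad
g(r)=\E\|\Gamma_r^U-A_r\|^2 .
\end{gather*}
The law of total covariance splits $\Gamma_r$ into a misfit, a within-label
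part and a between-label part:
\begin{equation}\label{eq:split}
\Gamma_r=\av{\Gamma^U_r-A_r}_r+\bar A_r+R_r .
\end{equation}

We use the standard filtering equations \cite{fkk,ls}. The innovations
$\dd\hat B=\dd\xi-\mu\,\dd r$ and $\dd\hat B^U=\dd\xi-\mu^U\dd r$ are Brownian
motions for $\cF$ and $\cG$ respectively, and
\begin{equation}\label{eq:filter}
\dd\mu=\Gamma\,\dd\hat B,\qquad \dd\mu^U=\Gamma^U\dd\hat B^U,\qquad
\dd\av{\Psi}_r=\av{\Psi\zeta_r}_r\cdot\dd\hat B .
\end{equation}
The last equation holds for $r\ge a$ when the scalar $\Psi$ is bounded and
$\cG_a$-measurable. Since $W-\xi_r/r$ is Gaussian, $\Gamma_r$, $\Gamma_r^U$ and
$\zeta_r$ have moments of all orders, locally uniformly in $r>0$. The
stochastic integrals below are therefore true martingales, after conditioning
where indicated. We also use Girsanov's formula: the KL divergence between two
path laws with unit diffusion is half the expected integral of the squared
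difference of their drifts.

For $r$ in a cell $[a,b]$ and a random matrix $\Xi_r$, define the seminorm
\[
[\Xi_r]^2=\E\bigl\|\Xi_r-\E[\Xi_r\mid\cF_a]\bigr\|^2\le\E\|\Xi_r\|^2 .
\]

\begin{lemma}[Gaussian error and covariance fluctuation]\label{lem:kalman}
\[
F\le\eta\int r\,[\Gamma_r]^2\dd r,\qquad
F^0\le\eta\int r\,\E\Bigl\|\Gamma_r-\frac{I_D}{1+r}\Bigr\|^2\dd r .
\]
\end{lemma}
\begin{proof}
Fix a cell $[a,b]$ and condition on $\xi_a$. Let $\hat\Gamma_r\succeq0$ be
deterministic and bounded, and solve
$\dd\hat\mu=\hat\Gamma(\dd\xi-\hat\mu\,\dd r)$ with $\hat\mu_a=\mu_a$. Then
$\hat\mu$ is an affine functional of the path, so the diffusion with drift
$\hat\mu$ is Gaussian. Under the true law,
\[
\dd(\mu-\hat\mu)=(\Gamma-\hat\Gamma)\,\dd\hat B-\hat\Gamma(\mu-\hat\mu)\,\dd r .
\]
The drift does not increase $|\mu-\hat\mu|^2$, so
$\E|\mu_r-\hat\mu_r|^2\le\int_a^b\E\|\Gamma_v-\hat\Gamma_v\|^2\dd v$. By
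Girsanov's formula and data processing, the error of the cell is at most
$\frac{b-a}2\int_a^b\E\|\Gamma_v-\hat\Gamma_v\|^2\dd v$.

For $F$, take $\hat\Gamma_r=\E[\Gamma_r\mid\cF_a]\preceq\Gamma_a$. For $F^0$,
take $\hat\Gamma_r=I_D/(1+r)$. In this case the Gaussian endpoint has
covariance $\int_a^b(\frac{1+b}{1+r})^2\dd r\,I_D=(b-a)\frac{1+b}{1+a}I_D$, as
required.
\end{proof}

\subsection{The three parts of the posterior covariance}

\begin{lemma}[Misfit]\label{lem:misfit}
We have $rf(r)\le2\eps$ for all $r>0$, and $\int_0^\infty rg(r)\,\dd r\le2\eps$.
\end{lemma}
\begin{proof}
It suffices to argue conditionally on $U$ and then average. Girsanov's formula
and data processing give $\int_0^\infty f\le2\eps$, as in \cite{verdu}. Since
$\dd\lambda=A(\dd\xi-\lambda\,\dd r)$, we have
$\dd e=(\Gamma^U-A)\,\dd\hat B^U-Ae\,\dd r$. Hence $f'\ge g-2f/r$. In
particular $r^2f(r)$ is nondecreasing, so $rf(r)\le\int_r^\infty f\le2\eps$.
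For $0<a<b$,
\[
\int_a^brg\le\int_a^b(rf'+2f)\le bf(b)+\int_a^bf\le\int_a^\infty f\le2\eps .
\qedhere
\]
\end{proof}

The components may be arbitrarily different from one another. The next lemma
says that those which still compete in the posterior are close, in both mean
and covariance. Define
\[
\Delta_r=r|\zeta_r|^2+r^2\|A_r-\bar A_r\|^2,\qquad
\tau(H)=\sup_{r>0}\E\bigl[\Delta_r\one\{\Delta_r\ge H\}\bigr].
\]

\begin{lemma}[Competing components are close]\label{lem:spread}
We have $\tau(0)\lesssim\eps+\iota$. If there are at most $m$ labels, then
$\tau(H)\lesssim\eps+me^{-H/480}$ for every $H\ge0$.
\end{lemma}
The proof is in \S\ref{sec:proof-spread}.

\begin{lemma}[Within-label covariance]\label{lem:within}
$\int r\,[\bar A_r]^2\dd r\lesssim\ell\eta(\eps+\iota)$.
\end{lemma}
\begin{proof}
Let $A$ and $A^*$ belong to two labels. The difference of their inverses does
not depend on $r$, so for $a\le r$
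\[
A_r-A_r^*=A_rA_a^{-1}\,(A_a-A_a^*)\,(A_a^*)^{-1}A_r^* .
\]
The factors $A_rA_a^{-1}$ and $(A_a^*)^{-1}A_r^*$ have operator norm at most
one. Thus $\|A_r-A_r^*\|\le\|A_a-A_a^*\|$. Put
$\alpha(r)=\E\|A_r-\bar A_r\|^2\le\tau(0)/r^2$. Drawing the two labels
independently given $\cF_a$ shows that $\E\|A_r-\av{A_r}_a\|^2\le\alpha(a)$.
By Pythagoras,
\[
\E\|\bar A_r-\av{A_r}_a\|^2\le\alpha(a)-\alpha(r).
\]
So $\alpha$ is nonincreasing, and $[\bar A_r]^2\le\alpha(r_k)-\alpha(r_{k+1})$
on cell $k$. Summation by parts bounds the integral by a constant times
\[
\eta\sum_{k<n}r_k^2\bigl(\alpha(r_k)-\alpha(r_{k+1})\bigr)
\le\eta\Bigl(r_0^2\alpha(r_0)+\sum_{0<k<n}(r_k^2-r_{k-1}^2)\alpha(r_k)\Bigr)
\le\eta(1+2\eta n)\tau(0).
\]
Finally use $\eta n=2\ell$ and Lemma~\ref{lem:spread}.
\end{proof}

The main estimate concerns $R_r$. Apart from a contribution of the misfit, this
matrix changes little while $\log r$ changes by much less than $1/H$, where $H$
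will be about $\log m$.

\begin{lemma}[Between-label covariance]\label{lem:between}\leavevmode
\begin{enumerate}[label=(\roman*)]
\item $\int r\,\E\|R_r\|^2\dd r\lesssim\ell(\eps+\iota)$.
\item If $1\le H\le1/\eta$, then
$\int r\,[R_r]^2\dd r\lesssim\eps+\ell H\tau(H)+\ell\eta H(\eps+\iota)$.
\end{enumerate}
\end{lemma}
The proof is in \S\ref{sec:proof-between}.

\subsection{Stepwise error rates}

\begin{proposition}[Stepwise rates]\label{prop:step}\leavevmode
\begin{enumerate}[label=(\roman*)]
\item $F\lesssim\ell\eta(\eps+\iota)$. If $\Sigma_u=I_D$ for all $u$, the same
bound holds for $F^0$.
\item If there are at most $m$ labels and $H=480\log(em/\eta)$, then
\[
F\lesssim\ell\,\bigl(\eta H\eps+\eta^2H^2\bigr).
\]
\end{enumerate}
\end{proposition}
\begin{proof}
By \eqref{eq:split} and Lemmas~\ref{lem:kalman}, \ref{lem:misfit}
and~\ref{lem:within},
\begin{equation}\label{eq:F}
F\lesssim\eta\eps+\ell\eta^2(\eps+\iota)+\eta\int r\,[R_r]^2\dd r .
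\end{equation}
Lemma~\ref{lem:between}(i) gives the first claim. If $\Sigma_u=I_D$, then
$\bar A_r=I_D/(1+r)$, so $F^0\le2\eta\int r\,(g(r)+\E\|R_r\|^2)\,\dd r$. This
completes (i).

For (ii), note that $\iota\le\log m\le H$. If $\eta H>1$, then (ii) follows
from (i). Otherwise insert Lemma~\ref{lem:between}(ii) in \eqref{eq:F}, and use
$\tau(H)\lesssim\eps+\eta$ from Lemma~\ref{lem:spread}.
\end{proof}

\section{Main comparison theorem and consequences}\label{sec:main}

\begin{theorem}[Three-halves law]\label{thm:main}
There is an absolute constant $K$ with the following property. Let $p$ be an
$m$-component model with $T$ steps, for any target as in \S\ref{sec:setup}. For
an integer $N\ge1$, put
\[
\ell=\log\bigl(e+N^2V(p)\bigr),\qquad \theta=K\ell^2\,\frac{T\log(emN)}{N}.
\]
If $\theta\le1$, there is a Gaussian model $\hat p$ with at most $N$ steps such
that
\begin{equation}\label{eq:main}
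\cU(\hat p)\le\theta\,\cU(p)+T\theta^2 .
\end{equation}
\end{theorem}
\begin{proof}
We may assume $\cU(p)<\infty$. Put $n=\lfloor N/T\rfloor-2$. Since
$N/T\ge K\ell^2$, for large $K$ we have $n\ge N/(2T)\ge2\ell$. Hence
$1/N\le\eta\le4\ell T/N$ and $H\le480\log(emN)$.

In every step $[s,s+h]$ of $p$, insert the points $s+hr_k/(1+r_k)$,
$0\le k\le n$. The new schedule is deterministic and has $T(n+2)\le N$ steps.
Let $\hat p$ be the best Gaussian model on it.

The first and last pieces of each original step have length at most
$he^{-\ell}$. By Lemma~\ref{lem:best}(i), all these pieces together cost at
most $e^{-\ell}V(p)\le N^{-2}$. For the remaining pieces, average
Proposition~\ref{prop:step}(ii) over $(C,Y_s)$, use Lemma~\ref{lem:channel},
and sum over the $T$ steps. This gives
\[
\cU(\hat p)\lesssim\ell\eta H\,\cU(p)+T\ell\eta^2H^2+N^{-2}
\lesssim\frac\theta K\,\cU(p)+\frac{T\theta^2}{K^2}.
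\]
Taking $K$ large proves \eqref{eq:main}.
\end{proof}

\begin{theorem}[Fixed variances and continuous mixtures]\label{thm:first}
Let $p$ be any reverse model with $T$ steps, and let $\ell$ be as above. If
$\vartheta=K\ell^2T/N\le1$, there is a Gaussian model $\hat p$ with at most $N$
steps such that
\[
\cU(\hat p)\le\vartheta\bigl(\cU(p)+\cI(p)\bigr)+N^{-2}.
\]
If $p$ is fixed-variance, then $\hat p$ can be taken fixed-variance.
\end{theorem}
\begin{proof}
Use the same schedule and the same bound on the end pieces. On the remaining
pieces use Proposition~\ref{prop:step}(i).
\end{proof}

\begin{corollary}[Step counts]\label{cor:steps}
Let $p$ be an $m$-component model with $T$ steps and $\cU(p)\le\eps$, where
$\eps>0$. Put $\Lambda_p=\log(e+T+\log m+\eps^{-1}+V(p))$. Then path error at
most $\eps$ is achieved by a Gaussian model with
\[
N\lesssim\Lambda_p^3\,T\log(em)\bigl(1+\sqrt{T/\eps}\bigr)
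\]
steps. If $p$ is fixed-variance, it is achieved by a fixed-variance Gaussian
model with
\[
N\lesssim\Lambda_p^2\,T\bigl(1+T\log(em)/\eps\bigr)
\]
steps. The conditional KL error of the output is then also at most $\eps$.
\end{corollary}
\begin{proof}
Let $N$ be a large constant $K'$ times the stated expression, rounded up. Then
$\ell+\log N\lesssim\Lambda_p\log K'$. In the first case this gives
$\theta\le\min\{1/2,\sqrt{\eps/(2T)}\}$. In the second it gives
$\vartheta(\eps+T\log m)\le\eps/2$ and $N^{-2}\le\eps/2$. The last claim is
data processing.
\end{proof}

Both laws are attained, and a single target attains them at once.

\begin{theorem}[Sharpness]\label{thm:sharp}
Let $T\ge1$, $m\ge2$ and $0<\eps\le1$, and put $\Lambda=\log(eT\log(em)/\eps)$.
There are a target with bounded $X$ and a fixed-variance $m$-component model
$p$ with at most $T$ steps, $\cU(p)\le\eps$ and $V(p)\le e^{K\Lambda}$, such
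that the following holds. For every $N$, every Gaussian model $\hat p$ with $N$
steps satisfies
\begin{equation}\label{eq:lower}
\cU(\hat p)\ge\frac{c\,T}{\Lambda^5}\,
\min\Bigl\{1,\frac{T\log m}{N}\Bigr\}^{q}
\end{equation}
with $q=2$. Every fixed-variance Gaussian model with $N$ steps satisfies it
with $q=1$. If $\log m\ge K\Lambda^2$, the target can also be chosen with
$D+S\,\E|X|^2\le e^{K\Lambda}$.
\end{theorem}

The proof is in \S\ref{sec:example}. When $\eps<cT/\Lambda^5$, the bound
\eqref{eq:lower} shows that error $\eps$ requires
\[
N\gtrsim\Lambda^{-5/2}\,\frac{T^{3/2}\log m}{\sqrt\eps}
\qquad\text{and}\qquad
N\gtrsim\Lambda^{-5}\,\frac{T^2\log m}{\eps}
\]
steps in the two cases. These match Corollary~\ref{cor:steps} up to powers of
$\Lambda$.

\begin{remark}[Large errors]
The extra factor $\sqrt{T/\eps}$ matters only when the mixture model loses less
than one nat per step. Suppose instead that $m\ge2$ and $\cU(p)\ge T\log m$.
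This is the case when the loss is a fixed amount per coordinate and
$T\log m\ll D$. Then Theorem~\ref{thm:first} halves the error with
$O(\ell^2T)$ Gaussian steps, with no factor $\log m$.
\end{remark}

\begin{remark}[ReLU parameterization]
For Euclidean contexts, the best Gaussian error on a schedule is also the
infimum over ReLU-parameterized Gaussian kernels. Indeed, the optimal
covariance is $h_tI_D+GG^\top$ with $G=h_t\Cov(X\mid C,Y_{s_t})^{1/2}$, and
both $G$ and the optimal mean are square-integrable. The log-loss is continuous
in the mean and in $G$, with quadratic growth, so its expectation is continuous
in $L^2$. ReLU networks are dense in $L^2$.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

On every target, $T$ steps with $m$-component kernels can be replaced by about
$T^{3/2}\log m/\sqrt\eps$ Gaussian steps at the same path error $\eps\le1$.
With fixed variances the count is about $T^2\log m/\eps$. Neither count can be
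improved beyond logarithmic factors.

Several questions remain. Our example with two components has a
signal-to-noise ratio exponential in $T$, while the example with a polynomial
ratio uses $\exp(\Theta(\log^2T))$ components. We do not know whether a bounded
number of components can give a polynomial speed-up at a polynomial ratio. The
powers of the logarithms are unlikely to be optimal. It would also be useful to
compare network sizes, and to find the corresponding exponent for the output
error of likelihood-trained models.

\appendix

\section{Technical proofs}\label{sec:proofs}

\subsection{Proof of Lemma~\ref{lem:spread}}\label{sec:proof-spread}

\paragraph{Two Gaussians.}
Let $q,q_*$ be Gaussian densities with precision matrices $P,P_*\preceq I_D$.
Put $d(x)=|\nabla\log(q/q_*)(x)|^2+\|P-P_*\|^2$. We claim that
\begin{equation}\label{eq:affinity}
\int\sqrt{qq_*}\,e^{d/80}\le1 .
\end{equation}
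Write $\sqrt{qq_*}=e^{-\beta}\bar q$, where $\bar q$ is the density of
$\cN(\bar x,\bar P^{-1})$ and $\bar P=(P+P_*)/2$. Under $\bar q$, write
$x=\bar x+\bar P^{-1/2}Z$ with $Z$ standard normal. Then
\[
\chi:=\tfrac12\log(q/q_*)=\chi_0+k\cdot Z-\tfrac12Z^\top MZ,\qquad
M=\tfrac12\bar P^{-1/2}(P-P_*)\bar P^{-1/2},
\]
for a scalar $\chi_0$ and a vector $k$, and $I_D\pm M\succ0$. Since $q$ and
$q_*$ integrate to one, $\E e^{\chi}=\E e^{-\chi}=e^\beta$. Evaluating both
Gaussian integrals and adding their logarithms gives
\[
2\beta=-\tfrac12\log\det(I_D-M^2)+k^\top(I_D-M^2)^{-1}k
\ge\tfrac12\|M\|^2+|k|^2 .
\]
On the other hand, $\nabla_x\chi=\bar P^{1/2}(k-MZ)$ and $\bar P\preceq I_D$.
Hence $d\le8|k|^2+8|MZ|^2+4\|M\|^2$. Also
$\E e^{|MZ|^2/10}=\det(I_D-M^2/5)^{-1/2}\le e^{\|M\|^2/5}$. Therefore
\[
\E e^{d/80}\le\exp\bigl(|k|^2/10+\|M\|^2/4\bigr)\le e^\beta,
\]
which is \eqref{eq:affinity}.

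\paragraph{A pair of labels.}
Fix $r$ and put $x=\xi_r/\sqrt r$. Under the model's component $u$, this
variable has the density $q_u$ of $\cN(\sqrt r\,y_u,I_D+r\Sigma_u)$. Its
precision is $I_D-rA_r(u)$ and its score is $\sqrt r\,\lambda_r(u)-x$. So
\eqref{eq:affinity} applies to $q_u,q_{u^*}$, with
\[
d(u,u^*,x)=r|\lambda_r(u)-\lambda_r(u^*)|^2+r^2\|A_r(u)-A_r(u^*)\|^2 .
\]
Let $U^*$ be a conditionally independent copy of $U$ given $x$. Write
$d=d(U,U^*,x)$, and let $e_r^*$ be $e_r$ evaluated at $U^*$. By Jensen's
inequality,
\begin{equation}\label{eq:pair}
\Delta_r\le3\,\E\bigl[d+r|e_r|^2+r|e_r^*|^2\bigm|x,U\bigr].
\end{equation}
By Lemma~\ref{lem:misfit}, the last two terms contribute at most $12\eps$ in
expectation. We shall use the variational inequality
\begin{equation}\label{eq:dv}
\E_{\mathsf P}\phi\le\E_{\mathsf P}\log\frac{\dd\mathsf P}{\dd\nu}
+\log\int e^\phi\,\dd\nu ,
\end{equation}
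valid for a probability measure $\mathsf P$, a finite measure
$\nu\gg\mathsf P$, and $\phi\ge0$.

\paragraph{The mean.}
Let $\pi$ be the law of $U$. Let $\varrho_u$ be the true density of $x$ given
$U=u$, and $\varrho$ its marginal density. With respect to
$\pi\otimes\pi\otimes\dd x$, the law $\mathsf P$ of $(U,U^*,x)$ has density
$\varrho_u\varrho_{u^*}/\varrho$. Let $\nu$ have density $\sqrt{q_uq_{u^*}}$.
By symmetry and data processing,
\[
\E\log\frac{\dd\mathsf P}{\dd\nu}
=\E\log\frac{\varrho_U}{q_U}+\E\log\frac{\varrho_U}{\varrho}\le\eps+\iota .
\]
Now \eqref{eq:dv} with $\phi=d/80$ and \eqref{eq:affinity} give
$\E d\le80(\eps+\iota)$. With \eqref{eq:pair}, this bounds $\tau(0)$.

\paragraph{The tail.}
Suppose there are at most $m$ labels, and set
\[
d^\sharp(u,x)=\max\{d(u,u^*,x):q_{u^*}(x)\ge q_u(x)\}.
\]
The pair $(U,U^*)$ is exchangeable given $x$, so
$\E(d-H/6)_+\le2\,\E(d^\sharp(U,x)-H/6)_+$. For each $u$,
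\[
\int q_u\,e^{d^\sharp(u,\cdot)/80}
\le\sum_{u^*}\int\sqrt{q_uq_{u^*}}\,e^{d(u,u^*,\cdot)/80}\le m .
\]
Apply \eqref{eq:dv} to the law of $(U,x)$, with $\nu=\pi(\dd u)q_u(x)\,\dd x$
and $\phi=(d^\sharp-H/6)_+/80$. It gives
\[
\E(d^\sharp-H/6)_+\le80\bigl(\eps+\log(1+me^{-H/480})\bigr).
\]
Finally, \eqref{eq:pair} yields
\[
\E[\Delta_r\one\{\Delta_r\ge H\}]\le2\,\E(\Delta_r-H/2)_+
\le6\,\E(d-H/6)_++24\eps .
\]
Combining these bounds proves the second claim. \qed

\subsection{Proof of Lemma~\ref{lem:between}}\label{sec:proof-between}

\paragraph{Truncation.}
Fix $H\ge0$ and write $\tau=\tau(H)$. Let $\Pi_r$ be the projection onto the
ball of radius $\rho_r=\sqrt{H/r}$ about the origin. Put
\[
z_r=\Pi_r\zeta_r,\qquad E_r=\{|\zeta_r|\ge\rho_r\}\subset\{\Delta_r\ge H\},
\qquad Q_r=\av{(\zeta_r-z_r)\zeta_r^\top}_r .
\]
Since $z_r$ is $\zeta_r$ times a scalar in $[0,1]$,
\begin{equation}\label{eq:order}
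0\preceq Q_r\preceq R_r\preceq\Gamma_r,\qquad
0\preceq R_r-\av{z_rz_r^\top}_r\preceq2Q_r .
\end{equation}
Recall that the Frobenius norm is monotone on positive semidefinite matrices.

\paragraph{The large part dissipates.}
We show that
\begin{equation}\label{eq:Q}
\int r\,\E\|Q_r\|^2\dd r\lesssim\eps+\ell(1+H)\tau .
\end{equation}
Since $\dd\hat B=\dd\hat B^U+\zeta\,\dd r$, equation \eqref{eq:filter} gives
\[
\dd\zeta=(\Gamma^U-\Gamma)\,\dd\hat B^U-\Gamma\zeta\,\dd r .
\]
Let $\phi(r,x)=(|x|-\rho_r)_+^2$. Its gradient is $2(x-\Pi_rx)$. It vanishes on
$\{|x|<\rho_r\}$, and elsewhere $\nabla^2\phi\preceq2I_D$ and
$\partial_r\phi\le|x|^2/r$. For $H>0$, It\^o's formula applies with these upper
bounds: approximate $t\mapsto t_+^2$ by $C^2$ functions that vanish for $t\le0$
and have second derivative in $[0,2]$. For $H=0$, $\phi$ is smooth. The
expected drift of $\phi(r,\zeta_r)$ is thus at most
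\begin{equation}\label{eq:drift}
\frac{\tau}{r^2}-2\,\E\operatorname{tr}(\Gamma Q)
+\E\bigl[\one_{E}\|\Gamma-\Gamma^U\|^2\bigr].
\end{equation}
By \eqref{eq:order}, $\operatorname{tr}(\Gamma Q)\ge\|Q\|^2$. By
\eqref{eq:split},
\[
\Gamma-\Gamma^U=Q+\av{z\zeta^\top}-(A-\bar A)
-\bigl(\Gamma^U-A-\av{\Gamma^U-A}\bigr).
\]
The last term has mean square at most $g(r)$, and
$\E[\one_E\|A-\bar A\|^2]\le\tau/r^2$. Moreover
$\|\av{z\zeta^\top}\|^2\le\rho^2\av{|\zeta|^2}
\le\rho^2(\rho^2+\av{|\zeta|^2\one_E})$, so
\[
\E\bigl[\one_E\|\av{z\zeta^\top}\|^2\bigr]
\le\rho^2\bigl(\rho^2\Prob(E)+\E[|\zeta|^2\one_E]\bigr)\le2H\tau/r^2 .
\]
Use $\|x_0+x_1+x_2+x_3\|^2\le\frac32\|x_0\|^2+9\sum_{i=1}^3\|x_i\|^2$ with
$x_0=Q$. Then \eqref{eq:drift} is at most
\[
-\tfrac12\E\|Q_r\|^2+9g(r)+(10+18H)\tau/r^2 .
\]
Now integrate the expected drift of $r\phi(r,\zeta_r)$ over $[r_0,r_n]$. We
have $0\le\E\phi(r,\zeta_r)\le\tau/r$ and $\int\dd r/r=2\ell$. With
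Lemma~\ref{lem:misfit},
\[
\tfrac12\int r\,\E\|Q_r\|^2\dd r\le\tau+18\eps+2\ell(11+18H)\tau .
\]
This proves \eqref{eq:Q}. For $H=0$ we have $Q_r=R_r$, so \eqref{eq:Q} and
Lemma~\ref{lem:spread} give item (i).

\paragraph{The label means move slowly.}
Let $r$ lie in the cell $[a,b]$. Rewrite the equation for $\zeta$ as
\[
\dd\zeta=(\Gamma^U-\bar A)\,\dd\hat B^U-(\Gamma-\bar A)\,\dd\hat B
-\bar A\zeta\,\dd r .
\]
Apply the It\^o isometry to each stochastic integral in its own filtration. For
the drift use Cauchy--Schwarz, $\bar A_v\preceq I_D/v$ and $b-a\le2a$. With
\eqref{eq:split}, this gives
\[
\E|\zeta_r-\zeta_a|^2\lesssim
\int_a^b\Bigl(g(v)+\E\|R_v\|^2+\frac{\tau(0)}{v^2}\Bigr)\dd v .
\]
Integrate over the cell, use $b-a\le2\eta v$, and sum over cells. Item (i) and
Lemmas~\ref{lem:misfit} and~\ref{lem:spread} yield
\begin{equation}\label{eq:zeta}
\int\E|\zeta_r-\zeta_a|^2\,\dd r\lesssim\ell\eta(\eps+\iota),
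\end{equation}
where $a$ denotes the left endpoint of the cell containing $r$.

\paragraph{The small part moves slowly.}
Assume now that $1\le H\le1/\eta$. Fix $r\in[a,b]$ and put
\[
y=\Pi_r\zeta_a,\qquad M_v=\av{yy^\top}_v\quad(a\le v\le r),\qquad
\omega=4\rho_r^2\,\E|\zeta_r-\zeta_a|^2 .
\]
The vector $y$ is bounded and $\cG_a$-measurable. As $\Pi_r$ is $1$-Lipschitz,
\begin{equation}\label{eq:omega}
\E\|\av{z_rz_r^\top}_r-M_r\|^2\le\omega,\qquad
\E\|M_r\|^2\le2\,\E\|R_r\|^2+2\omega .
\end{equation}
By \eqref{eq:filter},
\[
\E\|M_r-M_a\|^2=\int_a^r\E\|\av{y\otimes y\otimes\zeta_v}_v\|^2\,\dd v .
\]
Split $\zeta_v=z_v+(\zeta_v-z_v)$. Let $(y^*,z_v^*)$ be a conditionally
independent copy of $(y,z_v)$ given $\cF_v$. Then
\[
\|\av{y\otimes y\otimes z_v}_v\|^2
=\av{(y\cdot y^*)^2\,(z_v\cdot z_v^*)}_v
\le\rho_v^2\av{(y\cdot y^*)^2}_v=\frac Hv\|M_v\|^2 .
\]
For the other part,
$\E\|\av{y\otimes y\otimes(\zeta_v-z_v)}_v\|^2\le\rho_r^4\tau/v$. Since $M$ is
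a martingale, $\E\|M_v\|^2\le\E\|M_r\|^2$. Also $\int_a^r\dd v/v\le\eta$. Hence
\begin{equation}\label{eq:M}
\E\|M_r-M_a\|^2\le2\eta H\,\E\|M_r\|^2+2\eta H^2\tau/r^2 .
\end{equation}

\paragraph{Assembly.}
The matrix $M_a$ is $\cF_a$-measurable, so $[R_r]^2\le\E\|R_r-M_a\|^2$. Combine
\eqref{eq:order}, \eqref{eq:omega}, \eqref{eq:M} and $\eta H\le1$ to get
\[
[R_r]^2\lesssim\E\|Q_r\|^2+\eta H\,\E\|R_r\|^2
+\frac Hr\,\E|\zeta_r-\zeta_a|^2+\frac{H\tau}{r^2}.
\]
Multiply by $r$ and integrate. The first three terms are bounded by
\eqref{eq:Q}, item (i) and \eqref{eq:zeta}, and the last gives $2\ell H\tau$.
This proves item (ii). \qed

\section{Examples: targets attaining the bounds}\label{sec:example}

This section proves Theorem~\ref{thm:sharp}. Put $k=\lceil K_0\Lambda\rceil$,
where $K_0$ is a large absolute constant. We use three targets, according to
the sizes of $T$ and $m$. As in the theorem, $q=2$ refers to Gaussian models
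and $q=1$ to fixed-variance Gaussian models. Note that observing $\gamma X$ at
ratio $s$ is equivalent to observing $X$ at ratio $\gamma^2s$.

\subsection{Setup and a lower bound on one window}

Call a law of $X$ \emph{split} if, for some unit vector $v$, the variable
$v\cdot X$ is almost surely within $10^{-3}$ of a Bernoulli variable with
parameter in $[\frac15,\frac14]$. The variance and third central moment of
$v\cdot X$ are then at least $1/20$.

\begin{lemma}[Window bound]\label{lem:window}
Consider a target without context and an interval $[a,a+w]\subset[0,S]$ with
$w\ge1$. Suppose that, at each $s$ in this interval, the posterior of $X$ given
$Y_s$ is split with probability at least $c_0/w$. If the schedule of $\hat p$
has $n$ points in the interval, then $\cU(\hat p)\gtrsim c_0(1+n/w)^{-q}$.
\end{lemma}
\begin{proof}
Consider a step of length $\delta\le1$ from a split posterior. The normalized
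increment in direction $v$ has law $P=\Law(\sqrt\delta\,v\cdot X+Z)$, with $Z$
standard normal. Let $Q$ be the nearest Gaussian to $P$, required to have unit
variance if $q=1$. The two laws have the same mean $\bar x$. For
$\psi(x)=(x-\bar x)^{q+1}$ we have $\E_P\psi-\E_Q\psi\ge\delta^{(q+1)/2}/20$.
Cauchy--Schwarz and $\int(\sqrt{\dd P}-\sqrt{\dd Q})^2\le\KL(P\|Q)$ give
\[
(\E_P\psi-\E_Q\psi)^2\le2(\E_P\psi^2+\E_Q\psi^2)\KL(P\|Q)\lesssim\KL(P\|Q).
\]
By data processing, the step costs at least $c\delta^{q+1}$.

By Lemma~\ref{lem:best}(iii) we may refine the schedule so that the interval is
a union of at most $n+2w$ steps, of lengths $\delta_i\le1$. By convexity, the
error is at least
$c\,\frac{c_0}w\sum_i\delta_i^{q+1}\ge c\,c_0\bigl(\frac w{n+2w}\bigr)^q$.
\end{proof}

\subsection{Few components: $\log m<3k^2$}

Let $\gamma=K_0T/\eps$ and $S=\gamma^{2T+1}$. Let $X\in\R^T$ have independent
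coordinates $X_j=\gamma^{-j}G_j$, with $G_j$ Bernoulli of parameter $\frac14$.
There is no context.

\paragraph{The mixture model.}
Use the schedule points $0,\gamma^3,\gamma^5,\dots,\gamma^{2T+1}$. In the step
ending at $\gamma^{2j+1}$, use the exact two-component kernel in coordinate
$j$. In every other coordinate use the best fixed-variance Gaussian. By
Lemma~\ref{lem:best}(i), the coordinates $i>j$ cost at most
$\gamma^{2j+1}\sum_{i>j}\gamma^{-2i}\lesssim1/\gamma$.

For $i<j$, the variable $G_i$ has already been observed at ratio
$x_i=\gamma^{2(j-i)-1}\ge\gamma$. Thresholding estimates it with mean squared
error at most $e^{-x_i/8}$. So these coordinates cost at most
$\sum_{i<j}\gamma^2x_ie^{-x_i/8}\lesssim\sum_{i<j}1/x_i\lesssim1/\gamma$.
Hence $\cU(p)\lesssim T/\gamma$, and $\cU(p)\le\eps$ for large $K_0$. The same
estimates give $V(p)\lesssim T\gamma$.

\paragraph{The lower bound.}
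At any ratio in $[1,2]$, the posterior log-odds of $G_j$ given $G_j=0$ is
Gaussian, with bounded mean and variance in $[1,2]$. So the posterior is split
with probability at least $c$. The corresponding windows $\gamma^{2j}[1,2]$ are
disjoint, so they contain $n_j$ points of a given $N$-step schedule with
$\sum_jn_j\le N$. Lemma~\ref{lem:best}(ii), Lemma~\ref{lem:window} and
convexity give
\[
\cU(\hat p)\gtrsim\sum_{j=1}^T(1+n_j)^{-q}\ge T(1+N/T)^{-q}.
\]
Since $\log m\lesssim\Lambda^2$, this implies \eqref{eq:lower}.

\subsection{The codebook block}

Let $M$ be large, $L=\log M$ and $0<\kappa\le1/(4L)$. Choose unit vectors
$v_1,\dots,v_M$ with $|v_i\cdot v_j|\le\kappa$ for $i\ne j$. Hoeffding's
inequality for random sign vectors shows that they exist in dimension
$\lceil4L/\kappa^2\rceil$. Put $v_0=0$. A \emph{block} is the variable $v_J$,
where $\Prob(J=0)=\frac12$ and $\Prob(J=i)=\frac1{2M}$ for $i\ge1$. Its
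posterior weights at ratio $s$ are
\[
w_i=\frac{\mathcal L_i}{M+\sum_{j\ge1}\mathcal L_j},\qquad
\mathcal L_i=e^{v_i\cdot Y_s-s/2},\qquad i\ge1 .
\]

\begin{lemma}[Posterior weight of the true word]\label{lem:block}
Let $s\in[L,2L]$ and $i\ge1$. Given $J=i$, the log-odds
$O_i=\log\frac{w_i}{1-w_i}$ has density at most $L^{-1/2}$. If
$s\ge2L-\sqrt L$, the posterior is split with probability at least $c/\sqrt L$.
\end{lemma}
\begin{proof}
Write $B_s=\beta v_i+B^\perp$, where $\beta\sim\cN(0,s)$ is independent of
$B^\perp\perp v_i$. Given $J=i$,
\[
O_i=\frac s2+\beta-\log\Bigl(M+\sum_{j\ne0,i}
e^{(v_i\cdot v_j)(s+\beta)+v_j\cdot B^\perp-s/2}\Bigr).
\]
For fixed $B^\perp$, the derivative in $\beta$ lies in $[1-\kappa,1+\kappa]$.
This gives the density bound.

Now let $s\ge2L-\sqrt L$. At $\beta=0$ each term of the sum has expectation at
most $e^{\kappa s}\le2$. So with probability at least $\frac12$ the sum is at
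most $4M$, and then $|O_i|\le\frac12\sqrt L+\log5$ at $\beta=0$. For such
$B^\perp$, the set of $\beta$ with $w_i\in[\frac15,\frac14]$ is an interval of
length at least $c$ inside $[-2\sqrt L,2\sqrt L]$. Its probability is at least
$c'/\sqrt L$. On this event the posterior is split along $v_i$, because
$\kappa\le10^{-3}$ for large $M$.
\end{proof}

By Lemma~\ref{lem:window}, a block contributes error at least
\begin{equation}\label{eq:block}
c\,\bigl(1+n/\sqrt L\bigr)^{-q}
\end{equation}
when $S\ge2L$ and the schedule has $n$ points in $[2L-\sqrt L,2L]$.

\subsection{Few steps: $\log m\ge3k^2$ and $T<5k$}

Take $M=m-1$, $\kappa=1/(4L)$ and $S=2L$. Let $C$ be uniform on
$\{1,\dots,\lceil\sqrt L\rceil\}$ and independent of $J$, and put
$X=(1+L^{-1/2})^{C/2}v_J$. A single step with $m$ fixed-variance components is
exact. Also $D\lesssim L^3$ and $S\,\E|X|^2\lesssim L$.

The windows $(1+L^{-1/2})^{-C}[2L-\sqrt L,2L]$ of different contexts are
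disjoint. Averaging \eqref{eq:block} over $C$ and using convexity gives
$\cU(\hat p)\gtrsim(1+N/L)^{-q}$. Since $T\lesssim\Lambda$, this implies
\eqref{eq:lower}.

\subsection{The main case: $\log m\ge3k^2$ and $T\ge5k$}

\paragraph{Problem data.}
Set
\[
\delta=\frac{\log m}{3k}\ge k,\qquad b=\Bigl\lfloor\frac T{5k}\Bigr\rfloor,
\qquad M=\bigl\lceil e^{(3b\delta)^2}\bigr\rceil,\qquad
\kappa=e^{-k},\qquad S=2L .
\]
Then $3b\delta\le\sqrt L\le4b\delta\le T\log m$. For large $K_0$ we have
$\kappa\le1/(4L)$ and $1+b\le e^k$. Let $X$ consist of $b$ independent blocks,
with no context. Both $D$ and $S\,\E|X|^2$ are at most $e^{K\Lambda}$.

\paragraph{The lower bound.}
By \eqref{eq:block} and Lemma~\ref{lem:best}(ii),
$\cU(\hat p)\gtrsim b\,(1+N/\sqrt L)^{-q}$. Since $b\gtrsim T/\Lambda$ and
$\sqrt L\gtrsim T\log m/\Lambda^2$, this implies \eqref{eq:lower}.

It remains to build the mixture model. The idea is that the blocks are decoded
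at scattered random times, so only a few of them are being decoded in any one
step. We take one step from $0$ to $s_-=2L-k\sqrt L\ge L$, and then steps of
length at most $\delta$ up to $S$. This uses at most $1+4kb\le T$ steps.

\paragraph{The first step.}
Use the kernel $\cN(0,s_-I_D)$. Each block costs $\E\log\mathcal Z$, where
$\mathcal Z=\frac12+\frac1{2M}\sum_{j\ge1}\mathcal L_j$. Given $J=0$ we have
$\E\mathcal Z=1$, so $\E\log\mathcal Z\le0$.

Given $J=i\ge1$, let $\mathcal Z'\ge\frac12$ be $\mathcal Z$ without its $i$th
term. Then $\mathcal Z\le\mathcal Z'(1+\mathcal L_i/M)$ and
$\E\log\mathcal Z'\le\log\E\mathcal Z'\le2L\kappa$. The variable
$G=\log(\mathcal L_i/M)$ has law $\cN(-\frac12k\sqrt L,s_-)$. With
$u=k/(4\sqrt L)\le1$,
\[
\E\log(1+e^G)\le u^{-1}\E e^{uG}\le4\sqrt L\,e^{-k^2/16}.
\]
So the first step costs $O(bLe^{-k})$.

\paragraph{Later steps: merging light words.}
Consider a step of length $h\le\delta$ from $s\in[L,2L]$, and divide the
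increment by $\sqrt h$. In each block, call $i\ge1$ \emph{heavy} if
$w_i\ge e^{-2\delta}$. Define the \emph{class} of the block to be $J$ if $J$ is
heavy, and $0$ otherwise. Given a heavy class $i$, the increment of the block
has law exactly $\cN(\sqrt h\,v_i,I)$.

Let $\bar w$ be the posterior probability of class $0$, and let $P_0$ be the
law of the increment given that class. Bounding KL by $\chi^2$, and summing
over the words $i,j\ge1$ that are not heavy,
\begin{equation}\label{eq:light}
\bar w\KL(P_0\,\|\,\cN(0,I))
\le\frac1{\bar w}\sum_{i,j}w_iw_j\bigl(e^{hv_i\cdot v_j}-1\bigr)
\le e^{-2\delta}e^{\delta}+(e^{\delta\kappa}-1)\le3\delta e^{-k}.
\end{equation}

\paragraph{Later steps: few blocks deviate.}
The \emph{default} class of a block is the word $i\ge1$ with $w_i>\frac12$ if
there is one, and $0$ otherwise. Say that the block \emph{deviates} if its
class differs from its default.

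If the default is $0$, deviation requires $J\ge1$ and $-2\delta\le O_J\le0$. By
Lemma~\ref{lem:block}, this has probability at most $\delta/\sqrt L$. Deviation
from a nonzero default has probability
\[
\sum_{i\ge1}\E\bigl[(1-w_i)\one\{w_i>\tfrac12\}\bigr]
=\E\bigl[e^{-O_J}\one\{J\ge1,\ O_J>0\}\bigr]\le\frac1{\sqrt L}.
\]
So each block deviates with probability at most $2\delta/\sqrt L\le1/b$. The
blocks are independent, so the probability that at least $k$ of them deviate is
at most $1/k!\le e^{-k}$.

\paragraph{The kernel and its error.}
For each tuple of classes $(i_1,\dots,i_b)$ with fewer than $k$ deviations,
include the component $\cN(\sqrt h(v_{i_1},\dots,v_{i_b}),I_D)$, weighted by
the posterior probability of the tuple. Give all remaining weight to
$\cN(0,I_D)$. Each block has at most $e^{2\delta}$ classes other than its
default. The number of components is therefore at most
\[
(1+be^{2\delta})^{k-1}+1\le e^{3\delta k}=m .
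\]

Decompose the true kernel according to the tuple of classes, and use joint
convexity of KL. By \eqref{eq:light}, the retained tuples cost at most
$3b\delta e^{-k}$ in total. Given any other tuple, the divergence from
$\cN(0,I_D)$ is at most $b\delta/2$. The expected total weight of those tuples
is at most $e^{-k}$. So each later step costs at most $4b\delta e^{-k}$, and
\[
\cU(p)\lesssim(bL+Tb\delta)\,e^{-k}\lesssim(T\log m)^3e^{-k}.
\]
For large $K_0$ this gives $\cU(p)\le\eps$, which completes the proof of
Theorem~\ref{thm:sharp}. \qed

\subsection{Summary}

The three targets cover all values of $T$ and $m$. In the table, ``polynomial''
means polynomial in $T\log m/\eps$.
\begin{center}
\begin{tabular}{lll}
\toprule
\textbf{Regime} & \textbf{Target} & $S\,\E|X|^2$\\
\midrule
$\log m<3k^2$ & $T$ bits at separated scales & $(K_0T/\eps)^{O(T)}$\\
$\log m\ge3k^2$, $T<5k$ & one codebook, scaled by the context & polynomial\\
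$\log m\ge3k^2$, $T\ge5k$ & $\lfloor T/(5k)\rfloor$ independent codebooks & polynomial\\
\bottomrule
\end{tabular}
\end{center}

\end{document}
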